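# The Space-Filling Loss of Zero-Delay Coding via Filtering and Many Scalar Quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear filtering and entropy-coded scalar quantization are known to come within 0.254 bits per active dimension, plus one bit per vector, of the nonanticipative rate distortion function (NRDF) of a vector-valued Gauss–Markov source. We determine how fast this loss falls when more scalar quantizers are available. We allow $N$ quantizers with interval cells per time step, applied adaptively to linear functionals of the present and past source. All outputs are entropy coded, and the decoder is arbitrary.

Let the source have dimension $p$ and nonsingular driving noise, and put $L=\log(N/p)$. As $L\to\infty$ with $p\ge L^{10}$, the worst-case loss over all such sources and all mean-squared error (MSE) levels is
$$(1+o(1))\,p\,\frac{(\log L)^2}{8L}\quad\text{nats/vector},$$
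and every such source attains it at high resolution. In the same regime, for bounded dynamics and well-conditioned noise, we obtain matching bounds at all distortions up to a constant multiple of the noise level. For isotropic unstable sources the bounds match at all distortions, up to an explicit additive error. There the leading term of the loss disappears once the distortion reaches $L$ times the noise level. The lower bounds hold in every dimension.

## I. Introduction

Most source coders are assembled from linear filters, scalar quantizers and an entropy coder. At high resolution, one scalar quantizer per dimension costs $\frac12\log_2(\pi e/6)\approx0.254$ bits per dimension more than the rate distortion function [2]. This is the space-filling loss.

When no delay is tolerated, the benchmark is the NRDF of Gorbunov and Pinsker [3]. Tanaka *et al.* [4] expressed it as a semidefinite program for Gauss–Markov sources. Derpich and Østergaard [5] approached it for scalar sources with filters and a dithered quantizer. Stavrou, Østergaard and Charalambous [1] treated vector sources. Their scheme has a Kalman filter in a feedback loop, a joint diagonalizer, and one scalar quantizer for each of the $r$ active dimensions. It loses at most $0.254r+1$ bits/vector. They also showed that lattice quantizers remove the loss per dimension as $p\to\infty$. Unrestricted encoders in fact lose only a logarithmic number of bits; see Kostina and Hassibi [6] and Atay *et al.* [7].

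This leaves open what the simple building blocks of [1] can achieve on their own. One may use more quantizers than dimensions, feed each output back to the next quantizer, filter the whole past, and decode nonlinearly.

The closest earlier results concern memoryless Gaussian sources. Marco and Neuhoff [8] showed that scalar quantizers with a wide central cell are efficient at low rate. Venkataramanan *et al.* [9] and No and Weissman [10] iterate low-rate stages, each selecting the best of $M$ random directions, and obtain a gap of order $\log\log M/\log M$. Our construction builds on that idea. Their guarantees are achievability results at fixed rate, and they deteriorate as the rate grows. Hence they do not bound the space-filling loss.

With $L=\log(N/p)$ large and nonsingular driving noise, we obtain the following results.

1. A lower bound for every code built from $N$ interval quantizers whose outputs are all entropy coded. It holds in every dimension, for stable and unstable sources (Theorem 1).
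2. A replacement for the quantizers of [1]. With $re^L$ scalar quantizers and $r\ge L^{10}$, it turns the term $0.254r$ bits into $(1+o(1))r(\log L)^2/(8L)$ nats (Theorem 2). A second bound improves on this at moderate rates (Theorem 3).
3. For $p\ge L^{10}$, matching bounds in three cases: any source at high resolution, well-conditioned sources up to the noise level, and isotropic unstable sources above it (Theorem 4).
4. The exact first-order exponent of the number of quantizers needed to guarantee a small loss in high dimension (Corollary 1).

The problem is stated in §II. Lower bounds appear in §III and upper bounds in §IV, and they are compared in §V. Examples and conclusions follow in §VI and §VII. The longer proofs are in the appendices.

**Notation.** Logarithms are natural. We write $\mathbb H$, $h$ and $\mathbb D$ for entropy, differential entropy and relative entropy. The determinant of $K$ is $|K|$, the $\mathcal N(0,\Sigma)$ density is $\phi_\Sigma$, and $\phi,\bar\Phi$ are the standard normal density and tail. We put $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. The constants $C,c>0$ may change from line to line and are absolute unless a dependence is indicated.

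## II. Problem Statement

The $\mathbb R^p$-valued source obeys
$$x_{t+1}=Ax_t+Bw_t,\qquad W\triangleq BB^{\mathsf T}\succ0,\tag{1}$$
where the $w_t$ are i.i.d. standard Gaussian vectors, independent of the Gaussian initial state $x_0$. The encoder and decoder share randomness $\omega$ that is independent of the source.

**Definition 1** ($N$-quantizer code). At time $t$ the encoder makes finitely many *uses* of scalar quantizers. In each use it selects a linear functional of $(x_0,\dots,x_t)$ and a partition of $\mathbb R$ into countably many intervals. It outputs the index of the interval containing the value of the functional.

The selections, and the decision to end the time step, are measurable functions of $\omega$ and all earlier outputs. Let $z_t$ be the list of outputs at time $t$ and $N_t$ its length. We require $\limsup_n\frac1{n+1}\sum_{t=0}^n\mathbb EN_t\le N$. The reproduction $y_t$ is any function of $(z^t,\omega)$.

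**Problem 1** (Rate distortion function with $N$ scalar quantizers). Determine
$$R_N(D)\triangleq\inf\ \limsup_{n\to\infty}\frac{\mathbb H(z^n\mid\omega)}{n+1}\quad\text{s.t.}\quad\limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^n\mathbb E\|x_t-y_t\|^2\le D,$$
where the infimum is over $N$-quantizer codes.

**Remark 1** (Scope). Sending each $z_t$ with an instantaneous code adds between zero and one bit per vector. This is absorbed by the error terms of all our upper bounds.

The class contains the scheme of [1], with $N=r$. It also contains transform, predictive, noise-shaping and overcomplete scalar coders, and trees of hyperplane tests. Every output is charged for. Encoders that discard intermediate comparisons, such as general lattice search or the maximum searches of [9], [10], are therefore not covered.

By [4] and [1, Theorem 3], the NRDF is the value of the convex program
$$R^{\rm na}(D)=\min_{0\prec\Pi\preceq\Lambda,\ \operatorname{tr}\Pi\le D}\mathcal R(\Pi),\qquad \mathcal R(\Pi)\triangleq\frac12\log\frac{|\Lambda|}{|\Pi|},\qquad \Lambda\triangleq A\Pi A^{\mathsf T}+W.\tag{2}$$
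As in [1], a feasible pair can be jointly diagonalized. That is, some invertible $E$ satisfies
$$E\Pi E^{\mathsf T}=I,\qquad E\Lambda E^{\mathsf T}=\operatorname{diag}(s_i^2),\qquad s_1\ge\dots\ge s_p\ge1.\tag{3}$$
The $r$ coordinates with $s_i>1$ are *active*, and $\mathcal R(\Pi)=\sum_i\log s_i$.

Throughout, $L$ is large and $N=pe^L$ unless stated otherwise. We put $\ell=\frac12\log L$, $\bar R=R^{\rm na}(D)/p$, and
$$g(R)\triangleq\frac1L\int_0^R(\ell-\rho)^+d\rho=\frac1L\int_0^\ell\min\{R,\rho\}\,d\rho,\qquad \tau(R)\triangleq\frac{\log\ell}{L}\big(1+\min\{R,\ell\}\big).$$
The function $g$ will be the loss per dimension, and $\tau$ the error term. For $R\ge\ell$ we have $g(R)=(\log L)^2/(8L)$.

For a given code, let $e_t=x_t-y_t$ and $k_t=x_t-Ay_{t-1}$, with $y_{-1}=0$. Their second-moment matrices $P_t,K_t$ satisfy $K_{t+1}=AP_tA^{\mathsf T}+W$. Define
$$\imath_t\triangleq\mathbb E\log\frac{\phi_\Pi(e_t)}{\phi_\Lambda(k_t)}=\mathcal R(\Pi)+\tfrac12\operatorname{tr}(\Lambda^{-1}K_t-\Pi^{-1}P_t).$$

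**Lemma 1** (Multipliers). Let $\lambda\ge0$, and let $\Pi$ minimize $\mathcal R(\Pi)+\lambda\operatorname{tr}\Pi$ over $0\prec\Pi\preceq\Lambda$. Then
$$2\lambda\operatorname{tr}\Pi\le p,\qquad\Pi^{-1}\preceq2\lambda I+W^{-1}+A^{\mathsf T}W^{-1}A.\tag{4}$$
Moreover, there are $\Psi,\Omega\succeq0$ with $\Psi(\Lambda-\Pi)=0$ such that every code with finite error moments satisfies
$$\imath_t=\mathcal R(\Pi)+\lambda\operatorname{tr}(\Pi-P_t)+\tfrac12\operatorname{tr}\Psi(K_t-P_t)+\tfrac12\operatorname{tr}\Omega(K_t-K_{t+1}).\tag{5}$$

*Proof.* See Appendix A. ∎

By Slater's condition, the minimizer of (2) satisfies the hypothesis for some $\lambda$ with $\lambda(\operatorname{tr}\Pi-D)=0$.

## III. Lower Bounds on Problem 1

The following picture motivates the bound. A quantizer that rarely leaves its central cell conveys about $L$ nats each time it does so. It then also locates one coordinate of the source to within $L^{-1/2}=e^{-\ell}$ times the current uncertainty. If that uncertainty is $e^\rho$ times the finest useful precision, then $(\ell-\rho)^+$ nats are wasted. The proof shows that every code pays this price at all scales $\rho$ at once.

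**Theorem 1** (Lower bound on Problem 1). Let $\kappa\ge1$, and let $\sigma_0>0$ satisfy
$$\sigma_0^2\le D/p,\qquad\sigma_0^2W^{-1}\preceq\kappa I,\qquad\sigma_0^2A^{\mathsf T}W^{-1}A\preceq\kappa I.$$
Define
$$\Gamma(\rho)\triangleq\bar R-\max_{P\succeq0,\ \operatorname{tr}P\le2D}\ \frac1{2p}\log\Big|I+\frac{APA^{\mathsf T}+W}{\sigma_0^2e^{2\rho}}\Big|.$$
Then, for every $p$ and every $L\ge L_0(\kappa)$,
$$\frac{R_N(D)-R^{\rm na}(D)}p\ \ge\ \frac1L\min\Big\{\ell^2,\ \Big(1-\frac4\ell\Big)\int_0^{\ell-4\log\ell}\Gamma(\rho)^+d\rho-2\Big\}.\tag{6}$$

*Proof.* See Appendix B. ∎

The conditions hold for all small $\sigma_0$, so the theorem applies to every source (1).

## IV. Upper Bounds on Problem 1

We code blocks of $m\triangleq\lceil L^8\rceil$ coordinates. A *block code* acts on $x\in\mathbb R^m$ as in one time step of Definition 1, with fresh shared randomness.

### A. Iterated Dead-Zone Quantization

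The *ball code* has three parameters: a rate $R\in[0,12\ell]$, a cell width $\eta\in[L^{-1/2},1]$, and an initial subspace $V\subseteq\mathbb R^m$ of dimension at least $3m/4$. Put
$$J=\lceil mR/L\rceil,\qquad m_j=\dim V-(J-j),\qquad\varrho_j=\sqrt m\,e^{jL/m},\qquad\theta_j=(\varrho_j^2-\varrho_{j-1}^2)^{1/2},$$
$$M_j=\big\lceil\ell^2\sqrt L\,e^{m_jL/m}\big\rceil,\qquad b_j=\big\lceil\ell^2\varrho_j/(\eta\sqrt{mL})\big\rceil.$$
The stages $j=J,J-1,\dots,1$ run as follows.

1. Draw independent uniform unit vectors $u\in V$, one at a time, and quantize $u^{\mathsf T}x$. The quantizer has the dead zone $[-\theta_j,\theta_j]$, then $b_j$ cells of width $\eta$ on each side, then two overload cells. Stop at the first output outside the dead zone, called a *hit*.
2. If $M_j$ trials give no hit, draw one more $u$. Quantize $u^{\mathsf T}x$ with $\lceil\varrho_j/\eta\rceil$ cells of width $\eta$ on each side of zero, and two overload cells.
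3. For the last $u$ drawn, reproduce $u^{\mathsf T}x$ by the endpoint of its cell nearest to zero. Replace $V$ by $V\cap u^\perp$.

The component of $x$ orthogonal to all removed directions is reproduced by zero. Removing a direction makes later hits more likely, and this recovers the rate spent on locating that coordinate.

**Lemma 2** (Ball code).

(1) The code makes at most $me^L/4$ uses, and always $\|\hat x\|\le\|x\|$ and $\|x-\hat x\|\le\|x\|$. The logarithm of the number of outcomes of stage $j$ is at most
$$m_jL/m+\ell+(jL/m-\ell-\log\eta)^++C\log\ell.\tag{7}$$

(2) Suppose the projection of $x$ on the initial $V$ has norm at most $\sqrt me^R$. With probability at least $1-e^{-c\ell^2}$, every removed coordinate has error at most $\eta$, and the projection of $x$ on the final $V$ has norm at most $\sqrt m$.

(3) Let $V=\mathbb R^m$ and $\eta=1$. The code has at most $\exp\{m[R+g(R)+C\tau(R)]\}$ outcomes. If $\|x\|\le\sqrt me^R$, then $\mathbb E\|x-\hat x\|^2\le m+Cm\tau(R)$.

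*Proof.* See Appendix C. ∎

### B. Feedback Realization

We next convert the ball code into an additive white noise channel, which is what the realization of [1] requires. The conversion uses a dithered quantizer with a random step and an exactly Gaussian error. This device is Wilson's layered coupling [11], developed for quantization by Hegazy and Li [12].

**Lemma 3** (Additive-noise code). There is a block code with at most $me^L/2$ uses that has the following property. For every input $x$ with finite second moment, $\hat x=x+v$, where $v$ is independent of $x$ with mean zero and covariance $I$. The output $z$ satisfies
$$\mathbb H(z\mid\omega)\le\sum_{i=1}^m\tfrac12\log(1+\mathbb Ex_i^2)+m\,[g(\ell)+C\tau(\ell)].$$

*Proof.* See Appendix D. ∎

**Theorem 2** (Upper bound in terms of the active dimensions). Let $L\ge L_0$. Suppose the minimizer of (2) has $r\ge L^{10}$ active dimensions, and let $N=re^L$. Then
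$$R_N(D)\le R^{\rm na}(D)+r\,[g(\ell)+C\tau(\ell)].$$

*Proof.* Quantize $x_0$ finely enough that $P_0\preceq\Pi$. With the notation of (3), let $H=\operatorname{diag}(1-s_i^{-2})$ and $\alpha_t=H^{1/2}Ek_t$. Split the active coordinates of $\alpha_t$ into blocks, pad the last block with zeros, and apply Lemma 3. Set $y_t=Ay_{t-1}+E^{-1}H^{1/2}\hat\alpha_t$. Then
$$Ee_t=(I-H)Ek_t-H^{1/2}v_t.$$
Hence $K_t\preceq\Lambda$ implies $EP_tE^{\mathsf T}\preceq\operatorname{diag}(s_i^{-2})+H=I$. By induction, $P_t\preceq\Pi$ and $K_t\preceq\Lambda$ for all $t\ge1$, so the distortion constraint holds.

Also $\mathbb E\alpha_{t,i}^2\le s_i^2-1$. The entropy per step is therefore at most $\sum_i\log s_i+(r+m)[g(\ell)+C\tau(\ell)]$. Since $m\le r/L$, the padding is absorbed in the error term, and there are at most $N$ uses per step. ∎

When the rate per dimension is below $\ell$, the ball code needs fewer stages and the loss is smaller.

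**Theorem 3** (Upper bound in terms of the rate). Let $L\ge L_0$ and $p\ge L^{10}$. For every source (1) and every $D>0$,
$$R_N(D)\le R^{\rm na}(D)+p\,[g(\bar R)+C\tau(\bar R)].$$

*Proof.* See Appendix E. ∎

## V. Characterization of the Loss

**Theorem 4** (Matching bounds on Problem 1). Let $N=pe^L$ and $p\ge L^{10}$.

(1) *High resolution.* Let $A$ and $W\succ0$ be arbitrary, and let $D$ be so small that $(LD/p)I\preceq W$ and $(D/p)A^{\mathsf T}W^{-1}A\preceq I$. For $L\ge L_0$,
$$R_N(D)-R^{\rm na}(D)=p\,\frac{(\log L)^2}{8L}\Big(1+O\Big(\frac{\log\log L}{\log L}\Big)\Big).\tag{8}$$

(2) *Well-conditioned sources.* Let $\kappa\ge1$, and suppose $\|A\|\le\kappa$, $\sigma^2I\preceq W\preceq\kappa\sigma^2I$ and $0<D\le\kappa p\sigma^2$. For $L\ge L_0(\kappa)$,
$$R_N(D)-R^{\rm na}(D)=p\,\big[g(\bar R)+O_\kappa(\tau(\bar R))\big].\tag{9}$$

(3) *Unstable sources above the noise level.* Let $A=aI$ with $|a|>1$, $W=\sigma^2I$ and $D\ge p\sigma^2$. Put $\rho_0=\frac12\log(D/p\sigma^2)$. For $L\ge L_0(a)$,
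$$R_N(D)-R^{\rm na}(D)=\frac pL\big[\bar R\,(\ell-\rho_0)^++O_a(\log\ell)\big].\tag{10}$$

In each case the lower bound holds for every $p$.

*Proof.* Theorem 3 gives the upper bounds in (8) and (9). For the lower bounds, rescale so that $D=p$ and take $\sigma_0=1$. Then $|\Pi|\le1$, so $R^{\rm na}(D)\ge\frac12\log|W|$.

(1) For $\rho\le\ell$ and $\operatorname{tr}P\le2p$, the inequality $\log|I+M|\le\operatorname{tr}M$ gives
$$\log|e^{2\rho}I+APA^{\mathsf T}+W|\le\log|W|+\operatorname{tr}W^{-1}(e^{2\rho}I+APA^{\mathsf T})\le\log|W|+3p.$$
Thus $\Gamma(\rho)\ge\rho-\frac32$. With $\kappa=1$, (6) gives a loss per dimension of at least $(\ell^2/2-C\ell\log\ell)/L$.

(2) Theorem 1 applies with $\kappa^3$ in place of $\kappa$. We have $\frac1p\operatorname{tr}(APA^{\mathsf T}+W)\le3\kappa^3\sigma^2\le3\kappa^3e^{2\bar R}$. With $c_0=\frac12\log(3\kappa^3)$, it follows that
$$\Gamma(\rho)\ge-\tfrac12\log\big(e^{-2\bar R}+e^{-2(\rho-c_0)}\big)\ge\min\{\bar R,\rho-c_0\}-\tfrac12e^{-2|\bar R-\rho+c_0|}.$$
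The last term has a bounded integral. The shift by $c_0$ and the missing interval of length $4\log\ell$ change the integral by $O_\kappa(L\tau(\bar R))$. So (6) gives (9).

(3) By symmetry and convexity, $\Pi=(D/p)I$. Hence $\bar R=\frac12\log(a^2+e^{-2\rho_0})=O_a(1)$. Take $\sigma_0=\sigma$ and $\kappa=a^2$. Then
$$\Gamma(\rho)\ge\bar R-\tfrac12\log\big(1+3a^2e^{2(\rho_0-\rho)}\big).$$
Integrating over $\rho\ge\rho_0$ in (6) gives the lower bound. The upper bound is proved in Appendix F. ∎

**Corollary 1** (Number of quantizers). Let $N(p,\varepsilon)$ be the infimum of the $N$ for which $R_N(D)\le R^{\rm na}(D)+\varepsilon p$ holds for all sources (1) of dimension $p$ and all $D>0$. As $\varepsilon\to0$, uniformly in $p\ge\varepsilon^{-11}$,
$$\log\frac{N(p,\varepsilon)}p=(1+o(1))\,\frac{\log^2(1/\varepsilon)}{8\varepsilon}.$$

*Proof.* By Theorem 3 and Theorem 4(1), the worst-case loss is given by the right side of (8). It is nonincreasing in $N$. Evaluate it at $L=(1\pm\delta)\log^2(1/\varepsilon)/(8\varepsilon)$ for fixed $\delta\in(0,1)$. ∎

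## VI. Examples

**Example 1** (Quadratic budget). Let $N=p^2$ and $p\to\infty$. At high resolution the optimal loss is $(1+o(1))\,p(\log\log p)^2/(8\log p)$ nats. In the setting of Theorem 4(2), with $\kappa$ and $\bar R>0$ fixed,
$$\frac{R_N(D)}{R^{\rm na}(D)}=1+(1+o(1))\frac{\log\log p}{2\log p}.$$
This is the order achieved for memoryless sources in [9], [10]. In both regimes the loss is almost linear in $p$, whereas it is logarithmic for unrestricted codes.

**Example 2** (Unstable source). Let $A=aI$ with $|a|>1$ and $W=\sigma^2I$, and put $\rho_0=\frac12\log^+(D/p\sigma^2)$. For $p\ge L^{10}$, (9) and (10) combine into one formula for all $D>0$:
$$R_N(D)-R^{\rm na}(D)=\frac pL\int_{\rho_0}^{\rho_0+\bar R}(\ell-\rho)^+d\rho+O_a\big(p\,\tau(\bar R)\big).$$
The shift by $\rho_0$ is an effect of memory. A coordinate located more precisely than is needed now can be left alone for several steps, until the dynamics have magnified its error. Only precision finer than the driving noise is lost.

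*Discussion of the results.* The relative error in (8) decays very slowly. The formulas identify the exponent of the required number of quantizers, and should not be read as numerical predictions for moderate $N$.

## VII. Conclusions and Future Directions

*Conclusions.* In high dimension, filters and scalar quantizers can remove the space-filling loss of zero-delay coding, uniformly over the source and the resolution. The number of quantizers required is exponential in $\varepsilon^{-1}\log^2(1/\varepsilon)$, with constant $1/8$. Within Definition 1, no choice of feedback, filtering or decoding lowers this worst-case exponent.

*Future directions.* We have not determined the loss for bounded $N/p$, or its leading term when $\bar R\to0$. General matrices $A$ far above the noise level also remain open, as do scalar quantizers whose cells are not intervals.

## Appendix A: Proof of Lemma 1

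The Karush–Kuhn–Tucker conditions give $\Psi\succeq0$ with $\Psi(\Lambda-\Pi)=0$ and
$$\Pi^{-1}-\Psi=2\lambda I+A^{\mathsf T}\Omega A,\qquad\Omega\triangleq\Lambda^{-1}-\Psi.\tag{11}$$
Let $S=\Pi\Lambda^{-1}$. Since $\Psi S=\Psi$,
$$(AS)^{\mathsf T}\Omega(AS)\preceq S^{\mathsf T}(\Pi^{-1}-\Psi)S=\Lambda^{-1}\Pi\Lambda^{-1}-\Psi\preceq\Omega.$$
Also $(AS)\Lambda(AS)^{\mathsf T}\preceq A\Pi A^{\mathsf T}\prec\Lambda$, so $(AS)^n\to0$. Iterating the display gives $\Omega\succeq0$.

Hence $\Psi,\Omega\preceq\Lambda^{-1}\preceq W^{-1}$, and (11) gives the second part of (4). Multiplying (11) by $\Pi$ and taking traces gives $2\lambda\operatorname{tr}\Pi=\operatorname{tr}\Omega W\le p$.

To obtain (5), substitute (11) in the definition of $\imath_t$. Then use $AP_tA^{\mathsf T}=K_{t+1}-W$ and $\operatorname{tr}\Omega W=2\lambda\operatorname{tr}\Pi$. ∎

## Appendix B: Proof of Theorem 1

Call a real random variable *$s$-regular* if its density is $e^{-\xi^2/2s^2}$ times a log-concave function. We use two published facts. Marginals of log-concave functions are log-concave [13]. An $s$-regular variable has the law of $T(\zeta)$, where $\zeta$ is standard normal and $T$ is increasing and $s$-Lipschitz [14]. In particular, its variance is at most $s^2$.

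**Lemma 4** (Mass near a threshold). Let $\xi$ be $s$-regular, $\pi=\mathbb P(\xi>b)$ and $\mu(w)=\mathbb P(b<\xi\le b+sw)$ for $w>0$.

(1) If $\pi\le\frac12$, then $\pi\le(1+2/w)\mu(w)$.

(2) For large $L$, the binary entropy of $\pi$ is at most $L(1+3/\ell)\,\mu(\ell/\sqrt L)+2e^{-L}/L$.

*Proof.* We may assume $0<\pi<1$. Write $\pi=\bar\Phi(\beta)$ and $\bar\Phi(|\beta|)=e^{-\iota}$. Let $\chi$ be the value at $|\beta|$ of the increasing hazard rate $\phi/\bar\Phi$. Then $\chi\ge|\beta|$, $\chi^2\ge2/\pi_0$ with $\pi_0=3.14\ldots$, and $\iota\le\log2+|\beta|\chi$. These give $1+\iota\le4\chi^2$. By the Lipschitz property,
$$\mu(w)\ge\bar\Phi(\beta)-\bar\Phi(\beta+w)\ge\bar\Phi(|\beta|)-\bar\Phi(|\beta|+w)\ge e^{-\iota}(1-e^{-w\chi})\ge e^{-\iota}\frac{w\chi}{1+w\chi}.$$
Therefore
$$e^{-\iota}\le\Big(1+\frac2{w\sqrt{1+\iota}}\Big)\mu(w),$$
which proves (1). The binary entropy is at most $(1+\iota)e^{-\iota}$. If $\iota\le L+4\ell$, apply the last display with $w=\ell/\sqrt L$. Otherwise $(1+\iota)e^{-\iota}\le2e^{-L}/L$. ∎

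**Lemma 5** (Cost of a wall). Let $\xi>0$ have law $P$, and let $Q$ be Gaussian with any mean and with variance at least $1/(8\kappa)$. Put $\delta=\ell^{-3}$. For $L\ge L_0(\kappa)$,
$$\mathbb D(P\|Q)\ge(1-1/\ell)\,\mathbb E\log^+(\delta/\xi)-1/L.$$

*Proof.* Rescale so that $Q=\mathcal N(b,1)$. Then $\delta$ becomes $\delta'\le\sqrt{8\kappa}\,\ell^{-3}$. Let $\psi(\xi)=(1-1/\ell)\log^+(\delta'/\xi)$, so that $\int_0^{\delta'}e^\psi d\xi=\ell\delta'$. The Donsker–Varadhan inequality gives $\mathbb D(P\|Q)\ge\mathbb E\psi-\log Y$, where
$$Y=\int_0^\infty e^{\psi(\xi)}\phi(\xi-b)\,d\xi\le1-\bar\Phi(b)+\ell\delta'\max_{0\le\xi\le\delta'}\phi(\xi-b).$$
If $b\le\ell$, the maximum is at most $2\phi(b)\le4\ell\,\bar\Phi(b)$, so $Y\le1$. If $b>\ell$, then $Y\le1+e^{-\ell^2/3}\le1+1/L$. ∎

We now prove the theorem. Rescale so that $\sigma_0=1$. Fix an $N$-quantizer code of distortion at most $D$ and rate $R$. We may assume $R\le R^{\rm na}(D)+p\ell^2/L$.

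Condition throughout on $(x_0,\omega)$, and replace $y_t$ by the conditional mean of $x_t$ given $z^t$. Neither change increases rate or distortion. Now $P_0=0$ and $P_t\preceq K_t$ for $t\ge1$. We let $n\to\infty$ along a subsequence on which $\operatorname{tr}P_n\le2D$.

**Step 1: The loss dominates a relative entropy.** Let $X=(x_1,\dots,x_n)$ have density $f$, and let $Z=(z_1,\dots,z_n)$. With $\Pi$ optimal in (2), define
$$q(X\mid Z)=\prod_{t=1}^n\phi_\Pi(x_t-y_t)\prod_{t=2}^n\frac{\phi_W(x_t-Ax_{t-1})}{\phi_\Lambda(x_t-Ay_{t-1})}.$$
Integrating over $x_1,x_2,\dots$ in turn shows that, for fixed $Z$, this is a Gaussian probability density on $\mathbb R^{np}$. By (4), $2\lambda\le1$ and $\Pi^{-1}\preceq3\kappa I$. The factors $\phi_W$ add at most $4\kappa I$ to the precision matrix. So the precision matrix of $q$ is at most $7\kappa I$.

We have $\mathbb E\log(q/f)=\sum_{t=1}^n\imath_t-\mathbb D(\phi_W\|\phi_\Lambda)$. Summing (5) gives
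$$\mathbb E\log(q/f)\ge nR^{\rm na}(D)-o(n).\tag{12}$$
Since $Z$ is a function of $X$,
$$\Delta\triangleq\frac{\mathbb E\,\mathbb D(P_{X|Z}\|q)}{np}=\frac{\mathbb H(Z)-\mathbb E\log(q/f)}{np}\le\frac{R-R^{\rm na}(D)}p+o(1).\tag{13}$$

**Step 2: An auxiliary observer.** At the start of time step $t$, an observer sees $v_t=x_t+\sqrt L\,\zeta_t$, where the $\zeta_t$ are independent standard Gaussian vectors. It maintains a subspace $F\subseteq\mathbb R^{np}$, initially $\{0\}$, and knows the projection of $X$ on $F$.

Consider a use of a quantizer. If its functional lies in $F$, the observer already knows the output. Otherwise, let $u$ be the unit vector along the component of the functional orthogonal to $F$. The use then amounts to an interval partition for $\xi=u^{\mathsf T}X$. Let $\mathcal I$ be the cell containing the observer's conditional median of $\xi$.

The observer is told whether $\xi$ lies below, in or above $\mathcal I$. If $\xi\notin\mathcal I$, it is also told $\xi$ exactly, and $u$ is added to $F$. We call this an *exposure*, of *depth* $\operatorname{dist}(\xi,\mathcal I)$. The observer thus knows all the outputs. Define
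$$\nu(d)=\frac1{np}\,\mathbb E\#\{\text{exposures of depth at most }d\}.$$
The exposed directions are orthonormal, so $\nu(\infty)\le1$.

For $1\le s\le\sqrt L$, realize the noise as $v_t=v_t^s+\sqrt{L-s^2}\,\zeta_t'$ with $v_t^s=x_t+s\zeta_t''$. The *$s$-observer* knows all the $\zeta_t'$, sees $v_t^s$ at time $t$, and receives everything that the first observer receives.

During step $t$, its conditional law of $(x_1,\dots,x_t)$ lives on an affine subspace. Its density there is proportional to the product of the source density, the factor $\exp(-\sum_{i\le t}\|x_i-v_i^s\|^2/2s^2)$, and the indicator of an intersection of slabs. Hence each $\xi$ is $s$-regular for the $s$-observer. The first observer is the case $s=\sqrt L$.

**Step 3: Shallow exposures are costly.** Condition both measures in (13) on $v^n$. By the chain rule, this does not increase the mean relative entropy. The reference measure stays Gaussian, with precision at most $8\kappa I$.

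Given $Z$, $v^n$ and the first $i-1$ exposed values, one can replay the observer up to the $i$th exposure. This determines whether that exposure occurs, its direction, its cell $\mathcal I$, and the side of $\mathcal I$ on which $\xi$ lies. Under the same conditioning, the reference law of $\xi$ is Gaussian with variance at least $1/(8\kappa)$.

Apply the chain rule to the successive exposed values, and apply Lemma 5 to the depth of each. The expected sum of $\log^+(\delta/\text{depth})$ equals $np\int_0^\delta\nu(d)\,\mathrm dd/d$. Hence
$$\Delta\ge\Big(1-\frac1\ell\Big)\int_0^\delta\nu(d)\,\frac{\mathrm dd}d-\frac1L.\tag{14}$$

For large $n$, (13) and (14) imply $\nu(\delta/e)\le3\ell^2/L$. For the first observer, each side of $\mathcal I$ has conditional probability at most $\frac12$. Lemma 4(1), summed over both sides and all uses, gives
$$\nu(\infty)\le(1+2e\sqrt L/\delta)\,\nu(\delta/e)\le C\ell^5/\sqrt L.\tag{15}$$

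**Step 4: Shallow exposures are necessary.** Fix $s$. Let $\mathcal H_s$ be the expected sum, over all uses, of the $s$-observer's conditional entropy of the answer "below, in or above". Each such entropy is at most the sum of two binary entropies. For large $n$, the expected number of uses is at most $2npe^L$. Lemma 4(2) gives
$$\frac{\mathcal H_s}{np}\le L\Big(1+\frac3\ell\Big)\nu\Big(\frac{s\ell}{\sqrt L}\Big)+\frac8L.\tag{16}$$

To bound $\mathcal H_s$ from below, apply Bayes' rule along the observations. It factors the joint density $f(X)\prod_t\phi_{s^2I}(v_t^s-x_t)$ into conditional densities and probabilities. No Jacobian appears, because the exposed directions are orthonormal. There are four kinds of factor, and we bound the expected negative logarithm of each.

- The vector $v_t^s$ contributes at most $\frac12\log|2\pi e(K_t+s^2I)|$, because $y_{t-1}$ is known when it arrives.
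- The three-valued answers contribute $\mathcal H_s$ in total.
- An exposed value, given its side, is $s$-regular. It contributes at most $\frac12\log(2\pi es^2)$.
- The last factor is the conditional density of $X$ on the final affine subspace. Its entropy is at most its cross-entropy against $q(X|Z)/q_F$, where $q_F$ is the marginal density of $q$ on $F$ at the known projection. Since $q_F\le(7\kappa/2\pi)^{\dim F/2}$, it contributes at most $-\mathbb E\log q+\frac12\log(7\kappa/2\pi)\,\mathbb E\dim F$.

The total equals $-\mathbb E\log f+\frac{np}2\log(2\pi es^2)$, and $\mathbb E\dim F=np\,\nu(\infty)$. Therefore
$$\mathcal H_s\ge\mathbb E\log\frac qf-\frac12\sum_{t=1}^n\log\Big|I+\frac{K_t}{s^2}\Big|-\frac{np\,\nu(\infty)}2\log(7e\kappa s^2).$$
For large $n$, the average of the $K_t$ is $APA^{\mathsf T}+W$ with $\operatorname{tr}P\le2D$. Concavity of $\log|\cdot|$, together with (12), (15) and (16), now yields
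$$L\Big(1+\frac3\ell\Big)\,\nu\Big(\frac{e^\rho\ell}{\sqrt L}\Big)\ge\Gamma(\rho)^+-\frac1\ell,\qquad0\le\rho\le\ell.$$
Substitute $d=e^\rho\ell/\sqrt L$ in (14). The condition $d\le\delta$ becomes $\rho\le\ell-4\log\ell$. Letting $n\to\infty$ in (13) proves (6). ∎

## Appendix C: Proof of Lemma 2

For large $L$ we have $J\le13m\ell/L$ and $m/2\le m_j\le m$.

(1) There are at most $J(M_J+1)\le me^L/4$ uses. The norm bounds hold because orthonormal coordinates are rounded toward zero. Stage $j$ has at most
$$2M_j(b_j+1)+2\lceil\varrho_j/\eta\rceil+2\le5M_jb_j$$
outcomes, since $M_j\ge e^{L/2}$ and $\varrho_j/\eta$ is polynomial in $L$. This gives (7).

(2) Suppose that at the start of stage $j$ the projection of $x$ on $V$ has norm $\varrho\le\varrho_j$. A hit leaves a squared norm of at most $\varrho_j^2-\theta_j^2=\varrho_{j-1}^2$. So the stage can fail in only two ways: there is no hit although $\varrho>\varrho_{j-1}$, or the hit is an overload.

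Write $u^{\mathsf T}x=\varrho U$. The density of $U$ is $c_j(1-v^2)^{(m_j-3)/2}$, with $c_j\ge c\sqrt m$. Put $v_0=\theta_j/\varrho_{j-1}$, so that $v_0^2=2L/m+O(L^2/m^2)$. On $[v_0,v_0(1+1/L)]$ the density is at least $c\sqrt m\,e^{-m_jL/m}$. Hence
$$\mathbb P(|U|>v_0)\ge c\,e^{-m_jL/m}/\sqrt L.$$
By the choice of $M_j$, the first kind of failure has probability at most $e^{-c\ell^2}$.

For $v\ge\theta_j/\varrho$, the logarithmic derivative of the density is at most $-(m_j-3)\theta_j/\varrho$. Given a hit, an overload therefore has probability at most
$$\exp\{-(m_j-3)\theta_jb_j\eta/\varrho_j^2\}\le e^{-c\ell^2}.$$
Since $J$ is polynomial in $L$, a union bound over the stages proves (2).

(3) Here $\sum_jm_jL/m=JL-\sum_j(j-1)L/m$. Summing (7) gives at most
$$JL+\sum_{j=1}^J(\ell-jL/m)^++CJ\log\ell\le m[R+g(R)+C\tau(R)].$$
On the event in (2), the squared error is at most $m+J$. Otherwise it is at most $\|x\|^2\le mL^{12}$, and this contributes at most 1 to the mean. ∎

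## Appendix D: Proof of Lemma 3

Let $s=L^2$, and let $\gamma_1,\dots,\gamma_m$ be shared i.i.d. Gamma$(3/2)$ variables. Apply to $x_i$ a subtractively dithered uniform quantizer of step $2s\sqrt{2\gamma_i}$. Call the reconstruction $x'$, and put $\xi=x-x'$.

By the dither property, $(\xi,\gamma)$ is independent of $x$. Each pair $(\xi_i,\gamma_i)$ has density $e^{-\gamma_i}/(s\sqrt{2\pi})$ on $\{\gamma_i>\xi_i^2/2s^2\}$. Thus $\xi\sim\mathcal N(0,s^2I)$, and the variables $\gamma_i-\xi_i^2/2s^2$ are standard exponentials independent of $\xi$.

Now apply Lemma 2(3) to $\xi$, with $R=\log s+1/L$. This is allowed, since subtracting the known vector $x'$ only shifts thresholds. Let $\omega'$ and $z'$ be the randomness and output of this second stage, and set $\hat x=x'+\hat\xi$.

The error $\hat\xi-\xi$ is independent of $x$ and rotation invariant. So it has mean zero and covariance $\sigma_e^2I$ for some $\sigma_e>0$. Since $\mathbb P(\|\xi\|>\sqrt me^R)\le e^{-cm/L^2}$, Lemma 2 gives $\sigma_e^2\le1+C\tau(\ell)$.

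Given $\gamma$, the point $x'$ is in one-to-one correspondence with the pair consisting of the dither and the first-stage output. The dither is uniform on a box whose mean log-volume is $h(\xi|\gamma)$. Consequently
$$\begin{aligned}\mathbb H(z|\omega)&=h(x'|z',\gamma,\omega')+\mathbb H(z'|\gamma,\omega')-h(\xi|\gamma)\\&=h(\hat x|z',\gamma,\omega')+\mathbb H(z'|\omega')-h(\xi)+I(\xi;\gamma|z',\omega').\end{aligned}\tag{17}$$
The first term is at most $\sum_i\frac12\log\big(2\pi e(\mathbb Ex_i^2+\sigma_e^2)\big)$. By Lemma 2(3), the next two sum to at most $m[g(\ell)+C\tau(\ell)-\frac12\log2\pi e]$.

For the last term, note that $\gamma_i-\hat\xi_i^2/2s^2$ is a standard exponential plus $\epsilon_i=(\xi_i^2-\hat\xi_i^2)/2s^2$. By Cauchy–Schwarz, $\sum_i\mathbb E|\epsilon_i|\le2m/s$. Take cross-entropy against the density proportional to $\exp(-v^+-L(-v)^+)$. This gives
$$h(\gamma|z',\omega')\le m+m/L+(1+L)\,2m/s\le m+Cm/L.$$
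Since $h(\gamma|\xi,\omega')=m$, the last term of (17) is at most $Cm/L$.

Finally, apply this code to $\sigma_ex$ and divide the reproduction by $\sigma_e$. The noise covariance becomes $I$, and the entropy bound gains only $m\log\sigma_e\le Cm\tau(\ell)$. ∎

## Appendix E: Proof of Theorem 3

Let $G(R)=R+g(R)+C_1\tau(R)$, where $C_1$ is a sufficiently large absolute constant. The function $G$ is concave on $[0,\infty)$. Let $\alpha R+\beta$ be a tangent to it at $\bar R$. For large $L$ we have $1\le\alpha\le2$ and $0\le\beta\le1$.

**Lemma 6** (Gain-adaptive code). There is a block code with at most $me^L/2$ uses such that, for every input with finite second moment and every $s\in[1,L]$,
$$\mathbb H(z|\omega)\le m\beta+\alpha\Big[m\log s+\frac{\mathbb E\|x\|^2}{2s^2}-\frac{\mathbb E\|x-\hat x\|^2}2\Big].$$

*Proof.* Quantize, with unit cells, the inner products of $x$ with $\lceil L^4\rceil$ independent standard Gaussian vectors. Round each away from zero. Let $\hat\varrho^2$ be $e^{2/L}$ times the mean square of the results. A chi-square tail bound and a moment computation give
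$$\mathbb P(\hat\varrho<\|x\|\mid x)\le e^{-cL^2},\qquad\mathbb E\hat\varrho^2\le(1+4/L)\,\mathbb E\|x\|^2+3L.$$
Cross-entropy against weights proportional to $(1+|j|)^{-2}$ bounds the entropy of each output by $C\ell+L^{-14}\mathbb E\|x\|^2$.

Put $\hat R=\frac12\log^+(\hat\varrho^2/m)$. If $\hat R\le12\ell$, apply Lemma 2(3) with $R=\hat R$. Otherwise, round each coordinate toward zero, using unit cells up to $\pm\lceil\hat\varrho\rceil$ and two overload cells. This second option costs at most $2m\hat R\le L^{-10}\hat\varrho^2$ nats.

The error never exceeds $\|x\|$. When $\hat\varrho\ge\|x\|$, its conditional mean square is at most $\min\{\hat\varrho^2,m\}+Cm\tau(\hat R)$. For large $C_1$, these bounds give
$$\mathbb H(z|\omega)+\frac\alpha2\mathbb E\|x-\hat x\|^2\le m\,\mathbb EG(\hat R)-\frac{10m}L+\frac\alpha2\mathbb E\min\{\hat\varrho^2,m\}+CL^{-10}\mathbb E\|x\|^2.$$
Now use $G(\hat R)\le\alpha\hat R+\beta$ and the elementary inequality
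$$m\hat R+\tfrac12\min\{\hat\varrho^2,m\}\le m\log s'+\frac{\hat\varrho^2}{2s'^2}\qquad(s'\ge1),$$
with $s'=se^{3/L}$. The added constants are covered by $10m/L$. The term $CL^{-10}\mathbb E\|x\|^2$ is absorbed because $(1+4/L)/s'^2\le s^{-2}-L^{-3}$. ∎

Fix $\lambda>0$, and take $\Pi$ as in Lemma 1 and $E$ as in (3). At time $t$, code the vector $\tilde k=Ek_t$ as described below. Form $y_t$ by adding $E^{-1}$ times its reproduction to $Ay_{t-1}$. With $\tilde e=Ee_t$, we have $\imath_t=\sum_iT_i$, where
$$T_i=\log s_i+\frac{\mathbb E\tilde k_i^2}{2s_i^2}-\frac{\mathbb E\tilde e_i^2}2.$$

- Coordinates with $s_i\ge L$ are coded by Lemma 3. For them $T_i\ge\ell$ and $\frac12\log(1+\mathbb E\tilde k_i^2)\le T_i+L^{-2}$. So each costs at most $G(T_i)\le\alpha T_i+\beta$.
- Coordinates with $1<s_i<L$ are coded in consecutive blocks by Lemma 6, with $s$ the largest $s_i$ in the block. Since the $s_i$ are ordered, the terms $m\log s$ exceed the corresponding $\sum\log s_i$ by at most $m\log L$ in total.
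- Inactive coordinates are reproduced by zero, and $T_i=0$.

Incomplete blocks are padded with zeros, at a total cost of $O(m)$. Since $p\ge L^{10}$, there are at most $N$ uses. The entropy $H_t$ of $z_t$, given the fresh randomness, satisfies $H_t\le\alpha\imath_t+p\beta+p/L$.

The vector $k_t-e_t$ lies in the range of $\Lambda-\Pi$, so the $\Psi$ term of (5) vanishes. Also $\Omega\succeq0$ and $\mathcal R(\Pi)+\lambda\operatorname{tr}\Pi\le R^{\rm na}(D)+\lambda D$. Summing (5) gives
$$\sum_{t=1}^n(H_t+\alpha\lambda\operatorname{tr}P_t)\le n\big[pG(\bar R)+p/L+\alpha\lambda D\big]+\operatorname{tr}\Omega K_1.\tag{18}$$

A *plain step* applies a subtractively dithered unit-step quantizer to each coordinate of $k_t$. Its error is uniform on a cube and independent of the past. Run the code in periods consisting of one plain step and $n$ steps as above. By (18), $\operatorname{tr}P_n=O(n)$, so the plain step costs $O(\log n)$ nats. The per-step entropies and distortions are periodic after the initial step. Letting $n\to\infty$, we obtain, for every $\mu=\alpha\lambda>0$,
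$$\inf_{D'>0}\,[R_N(D')+\mu D']\le pG(\bar R)+p/L+\mu D.$$

The function $R_N$ is finite and nonincreasing. It is convex, because $\omega$ can select between two codes. Take $-\mu$ to be the slope of a supporting line at $D$, or let $\mu\downarrow0$ if that slope is zero. This gives $R_N(D)\le pG(\bar R)+p/L$. ∎

## Appendix F: Proof of the Upper Bound in Theorem 4(3)

Constants here may depend on $a$. If $\rho_0\le3\log\ell$, Theorem 3 suffices, so assume otherwise. It is enough to reach distortion $(1+C/L)D$, since reducing $D$ by this factor changes $\bar R$ and $\rho_0$ by $O(1/L)$.

Rescale so that $D=p$ and $\sigma=e^{-\rho_0}$. Put
$$b=\min\{\ell,\rho_0\},\qquad T=\Big\lfloor\frac{b-2\log\ell}{\log|a|}\Big\rfloor\ge1,\qquad R=\bar R+\frac2L,\qquad J=\lceil mR/L\rceil.$$
We code blocks of $m$ coordinates separately. The fewer than $m$ remaining coordinates use plain steps, at a total cost of $O(m)\le p/L$.

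**The code.** Each block runs in periods of $\lceil L^2\rceil$ steps, each starting with a plain step. Every later step starts with a test. It uses $\lceil L^4\rceil$ three-level quantizers to check whether $|\zeta^{\mathsf T}k_t|>L\sqrt m$, for independent standard Gaussian vectors $\zeta$. If any check is positive, an *alarm* is raised, and plain steps are used from then until the period ends.

Otherwise, apply the ball code to $k_t$ with rate $R$ and $\eta=L^{-1/2}$. The initial subspace $V_t$ is the orthogonal complement of the directions removed in the previous $T-1$ steps of the period. A direction removed at time $t$ thus rests, and returns at time $t+T$. Since $JT=O(m\ell/L)$, we have $\dim V_t\ge3m/4$. The total number of uses is at most $N$.

**Typical periods.** We show by induction that the projection of $k_t$ on $V_t$ has norm at most $\sqrt me^R$ throughout the period, except with probability $e^{-c\ell^2}$.

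After the opening plain step, $\|e_t\|^2\le m$. After a successful ball step, the projection of $e_t$ on the final subspace has squared norm at most $m$. In either case, Gaussian concentration bounds the squared norm of the corresponding projection of $k_{t+1}$ by $(a^2+\sigma^2)m(1+1/L)$, except with probability $e^{-cm/L^2}$.

A direction $u$ removed at time $t$ has $|u^{\mathsf T}e_t|\le\eta$, and it receives no correction while resting. For $1\le i\le T$, the variable $u^{\mathsf T}k_{t+i}-a^iu^{\mathsf T}e_t$ is therefore centered Gaussian with standard deviation at most $C\sigma|a|^i$. Except with probability $e^{-c\ell^2}$,
$$|u^{\mathsf T}k_{t+i}|\le C|a|^i(\eta+\ell\sigma)\le|a|^{i-T}.\tag{19}$$
The $J$ returning directions thus add at most $J$ to the squared norm. Since $(a^2+\sigma^2)m(1+1/L)+J\le me^{2R}$, Lemma 2(2) applies again.

While these bounds hold, $\|k_t\|\le C\sqrt m$, so an alarm has probability at most $e^{-cL^2}$. A period involves polynomially many such events in $L$, and a union bound completes the induction. In a typical period, summing the squares in (19) gives
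$$\|e_t\|^2\le m+CJ\le m(1+C/L).$$

**Atypical periods.** If $\|k_t\|>L\sqrt m$, the test misses with probability at most $e^{-cL^4}$. A ball step never increases the norm, and a plain step leaves $\|e_t\|^2\le m$. Hence
$$\mathbb E\|e_t\|^4\le L^4m^2+e^{-cL^4}\,\mathbb E\|k_t\|^4.$$
By induction, $\mathbb E\|k_t\|^4\le CL^4m^2$ for all $t\ge1$.

A plain step can be described with $Cm\log(2+\|k_t\|)$ nats. By Cauchy–Schwarz, atypical periods contribute at most 1 per step to the expected rate and distortion of a block. The opening plain step costs $O(m\ell)$ per period.

**Rate.** After the first $T$ steps of a period, $\dim V_t=m-J(T-1)$. Since $JL/m\ge\log|a|$, (7) bounds the cost of each stage by
$$L-(T-1)\log|a|+\ell+C\log\ell\le L+\ell-b+C\log\ell.$$
The first $T$ steps cost at most $CJ\ell$ more each, and a test costs $O(L^4)$. These terms and the opening plain step average to $O(m/L)$ per step.

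Finally, $J=m\bar R/L+O(m/L^2)$ and $\ell-b=(\ell-\rho_0)^+$. The rate per block is therefore at most
$$m\bar R+\frac mL\big[\bar R\,(\ell-\rho_0)^++C\log\ell\big].\qquad∎$$
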